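# Isoperimetry in Bayesian sequential testing of the drift of a Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian motion with an unknown drift $B$ is observed at a constant cost per unit of time, and a hypothesis $B\in A$ is tested under the 0–1 loss. We ask which set $A$ of a given prior probability has the smallest Bayes risk. For every log-concave prior density on the line and every cost, the minimum is shown to be attained by a half-line. For a prior on $\mathbb R^n$ that satisfies an isoperimetric inequality with a one-dimensional model distribution, every hypothesis is at least as hard as the one-sided hypothesis of the same probability in the model. Under mild conditions on the two densities, the converse also holds. This extends Borell's noise stability inequality to sequential sampling and to non-Gaussian priors. In addition, the Bayes risk of a one-sided hypothesis of fixed probability is shown to be non-increasing in the dispersive order of the prior.

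## 1. Introduction

A basic problem of Sequential Analysis is to decide on which side of a threshold $\theta$ the drift of the process
$$X_t=Bt+W_t$$
lies. Here $W$ is a standard Brownian motion, and $B$ is independent of $W$ with prior distribution $\mu$. A wrong decision costs $1$, and each unit of observation time costs $c>0$.

Normal priors were studied by Bather [3] and, for a different loss, by Chernoff [10], and the two-point case was solved by Shiryaev [20]. Ekström and Vaicenavicius [11] treated general priors under an integrability condition. They proved that the posterior probability of the hypothesis is a diffusion whose volatility is non-increasing in time, and deduced that the stopping boundaries are monotone, continuous and solve a pair of integral equations. Discrete-time counterparts of the monotonicity appear in [12] and [4]. Posterior martingales with separable volatility are treated in [9], and experiments are ranked under sequential sampling with small costs in [18].

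In [11] the prior is general, but the hypothesis is always a half-line. This suggests keeping the prior fixed and varying the hypothesis: *among all hypotheses $B\in A$ with a given prior probability, is a one-sided hypothesis the easiest to test?* To our knowledge, the question has not been considered before.

Write $V_c(\mu,A)$ for the minimal Bayes risk, and $V_c^+(\mu,p)$ and $V_c^-(\mu,p)$ for its values at the right and left half-lines of probability $p$. Our main result, Theorem 5.3, states that if $\mu$ has a log-concave density and $\mu(A)=p\in(0,1)$, then
$$V_c(\mu,A)\ge \alpha V_c^+(\mu,p)+(1-\alpha)V_c^-(\mu,p)\qquad\text{for all }c>0,$$
with an explicit weight $\alpha\in[0,1]$ that does not depend on $c$. Thus one of the two half-lines is optimal. Symmetry and unimodality of the prior would not suffice, since for a Cauchy prior a two-sided hypothesis can be strictly easier.

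The one-sided problem also bounds problems in higher dimensions. Let $\mu$ be a prior on $\mathbb R^n$ and $\nu$ a prior on $\mathbb R$. Under mild conditions on their densities, we show that $V_c(\mu,A)\ge V_c^+(\nu,\mu(A))$ for all $A$ and $c$ if and only if $\mu$ satisfies the isoperimetric inequality with model $\nu$ (Theorems 4.4 and 6.3). For half-lines alone, the corresponding condition is the dispersive order.

The closest earlier results involve no stopping. Half-lines minimise the boundary measure for log-concave distributions by a theorem of Bobkov [6]; see also [7]. For a standard normal prior and a fixed observation time, the optimality of half-spaces is Borell's inequality [8]. Eldan [13] proved that inequality by comparing the volatilities of posterior probabilities. For a fixed observation time, the comparison in the dispersive order is a case of Lehmann's comparison of experiments [16].

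The difficulty is that, for a general set $A$, the posterior probability need not be a Markov process. Even for half-lines, ordered priors need not have ordered volatilities. We therefore work with the test rather than with the value function. A test with finitely many looks is rearranged into a two-boundary test with the same joint law of stopping time and decision, and the two are compared through a partial order that survives both stopping and further observation. For asymmetric log-concave priors, the order must also keep track of orientation, and its preservation is proved by a maximum principle. Precedents for these steps are Sobel's complete class theorem [21], symmetrisation for parabolic equations [2], and needle decompositions [14].

We do not determine the cases of equality. In higher dimensions, we identify an optimal hypothesis only for normal priors.

Section 2 formulates the problem, and Section 3 constructs the rearrangement. Priors are compared in Section 4, and log-concave priors are treated in Section 5. Section 6 derives converse results from small-cost asymptotics, and Section 7 specialises to normal priors.

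## 2. Problem formulation and reduction to group sequential tests

Let $W$ be a standard Brownian motion in $\mathbb R^n$, let $B\sim\mu$ be independent of $W$, and put $X_t=Bt+W_t$. A *test* is a pair $(\tau,d)$ of functionals of $X$. Here $\tau$ is a stopping time of the right-continuous filtration of $X$, and $d\in\{0,1\}$ is known at time $\tau$. For a Borel set $A\subseteq\mathbb R^n$, define
$$V_c(\mu,A)=\inf_{(\tau,d)}\int\Big(\mathbb P_b\big(d\ne \mathbf 1_A(b)\big)+c\,\mathbb E_b[\tau]\Big)\mu(\mathrm db),$$
where $\mathbb P_b$ refers to the drift $b$. No moment assumption is made on $\mu$. The formula makes sense for any finite measure, and $V_c(\cdot,A)$ is homogeneous and satisfies
$$V_c\Big(\sum_i\mu^i,A\Big)\ge\sum_iV_c(\mu^i,A).\tag{2.1}$$

A test is *group sequential* if $\tau$ takes finitely many values $0<t_1<\dots<t_N$ and each event $\{\tau=t_j,d=i\}$ belongs to $\sigma(X_u:u\le t_j)$. If $(\tau,d)$ has finite risk, then
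$$\tau_m=m\wedge 2^{-m}(\lfloor 2^m\tau\rfloor+1),\qquad d_m=d\,\mathbf 1_{\{\tau<m\}}$$
are group sequential tests whose risks converge to that of $(\tau,d)$. Hence the infimum may be restricted to such tests.

We compare this problem with a *model problem* on the line, with prior $\nu$ and hypothesis $\bar B\ge\theta$. Objects belonging to the model carry a bar. We write $Q_\nu$ for the quantile function of $\nu$, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. The sets $\emptyset$ and $\mathbb R$ count as half-lines.

## 3. Rearrangement of a sequential test

### 3.1. The sample mean process

Put $Y_t=X_t/t$ for $t>0$. Its law is $\mu_t:=\mu*N(0,I/t)$, which has a smooth positive density. Let $P_sh(y)=\mathbb E[h(y+W_s)]$.

By time inversion, $Y_t=B+\tilde W_{1/t}$ for a Brownian motion $\tilde W$ independent of $B$. Let $E\in\sigma(X_u:u\le t)$ and $h(Y_t)=\mathbb P(E\mid Y_t)$. The Markov property of $B+\tilde W$ gives, for $t'>t$,
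$$\mathbb P(E\mid Y_t,B)=h(Y_t),\qquad \mathbb P(E\mid Y_{t'})=P_{1/t-1/t'}h(Y_{t'}).\tag{3.1}$$

Suppose that for every $t>0$ we are given a class $\mathcal K_t$ of Borel functions $a:\mathbb R^n\to[0,1]$. For $a\in\mathcal K_t$, let $\bar a$ be the indicator of the right half-line determined by $\int\bar a\,\mathrm d\nu_t=\int a\,\mathrm d\mu_t$. For $h:\mathbb R^n\to[0,1]$ and $\bar h:\mathbb R\to[0,1]$, we write $h\prec_t\bar h$ if $\bar h$ is non-decreasing and
$$\int h\,\mathrm d\mu_t=\int\bar h\,\mathrm d\nu_t,\qquad \int ah\,\mathrm d\mu_t\le\int\bar a\bar h\,\mathrm d\nu_t\quad\text{for all }a\in\mathcal K_t.$$
The next lemma shows that this relation survives stopping, whatever the class $\mathcal K_t$.

**Lemma 3.1.** *Let $h\prec_t\bar h$ and $k\prec_t\bar k$, with $\bar h\le\bar k$. Suppose that $h\le g\le k$, and that for some $z\in[-\infty,\infty]$ the function*
$$\bar g=\bar h\mathbf 1_{(-\infty,z)}+\bar k\mathbf 1_{[z,\infty)}$$
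*satisfies $\int\bar g\,\mathrm d\nu_t=\int g\,\mathrm d\mu_t$. Then $g\prec_t\bar g$.*

*Proof.* The function $\bar g$ is non-decreasing. Let $a\in\mathcal K_t$ and $\bar a=\mathbf 1_{[y,\infty)}$. If $y\ge z$, then
$$\int ag\,\mathrm d\mu_t\le\int ak\,\mathrm d\mu_t\le\int\bar a\bar k\,\mathrm d\nu_t=\int\bar a\bar g\,\mathrm d\nu_t.$$
If $y<z$, then $\bar a=1$ wherever $\bar g\ne\bar h$, so
$$\int ag\,\mathrm d\mu_t\le\int ah\,\mathrm d\mu_t+\int(g-h)\,\mathrm d\mu_t\le\int\bar a\bar h\,\mathrm d\nu_t+\int(\bar g-\bar h)\,\mathrm d\nu_t=\int\bar a\bar g\,\mathrm d\nu_t.\qquad\square$$

### 3.2. Construction of a two-boundary test

A *two-boundary test* in the model is given by numbers $l_j\le r_j$ in $[-\infty,\infty]$, with $l_N=r_N$. It stops at the first $t_j$ for which $\bar Y_{t_j}\notin[l_j,r_j)$, and decides $\bar d=1$ exactly when $\bar Y_{t_j}\ge r_j$.

**Proposition 3.2.** *Let $\mu(A)=\nu([\theta,\infty))=p$, and assume the following.*

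- *(K1) The function $\pi_t(y)=\mathbb P(B\in A\mid Y_t=y)$ belongs to $\mathcal K_t$ for every $t>0$.*
- *(K2) If $0<t<t'$, $s=1/t-1/t'$ and $h\prec_t\bar h$, then $P_sh\prec_{t'}P_s\bar h$.*

*Then for every group sequential test $(\tau,d)$ there is a two-boundary test $(\bar\tau,\bar d)$ with the same law as $(\tau,d)$ such that*
$$\mathbb P(\bar d=1,\bar B<\theta)\le\mathbb P(d=1,B\notin A),\qquad \mathbb P(\bar d=0,\bar B\ge\theta)\le\mathbb P(d=0,B\in A).$$
*In particular, $V_c(\mu,A)\ge V_c(\nu,[\theta,\infty))$ for all $c>0$.*

*Proof.* Choose $l_j\le r_j$ successively so that
$$\mathbb P(\bar\tau=t_j,\bar d=i)=\mathbb P(\tau=t_j,d=i),\qquad i=0,1.$$
This is possible because $\bar Y_{t_j}$ has no atoms and the earlier choices give $\mathbb P(\bar\tau\ge t_j)=\mathbb P(\tau\ge t_j)$.

Let $E_j=\{\tau\le t_j,d=1\}$ and $F_j=E_j\cup\{\tau>t_j\}$, with $E_0=\emptyset$ and $F_0=\Omega$. Then
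$$E_{j-1}\subseteq E_j\subseteq F_j\subseteq F_{j-1}.$$
Denote the conditional probabilities of these four events given $Y_{t_j}$ by $h_j^-\le h_j\le k_j\le k_j^-$. Their counterparts in the model have the same means and satisfy
$$\bar h_j=\bar h_j^-\mathbf 1_{(-\infty,r_j)}+\bar k_j^-\mathbf 1_{[r_j,\infty)},\qquad \bar k_j=\bar h_j^-\mathbf 1_{(-\infty,l_j)}+\bar k_j^-\mathbf 1_{[l_j,\infty)}.$$

The relations $h_j^-\prec_{t_j}\bar h_j^-$ and $k_j^-\prec_{t_j}\bar k_j^-$ hold for $j=1$, where the functions are constant. If they hold for $j$, then Lemma 3.1 gives $h_j\prec_{t_j}\bar h_j$ and $k_j\prec_{t_j}\bar k_j$. By (3.1) and (K2), they then hold for $j+1$. Consequently $h_N\prec_{t_N}\bar h_N$.

For $t>t_N$, put $s=1/t_N-1/t$. By (3.1), (K1) and (K2),
$$\mathbb P(d=1,B\in A)=\int\pi_t\,P_sh_N\,\mathrm d\mu_t\le\int_{1-p}^1P_s\bar h_N(Q_{\nu_t}(q))\,\mathrm dq.$$
As $t\to\infty$, we have $Q_{\nu_t}\to Q_\nu$ almost everywhere, and $P_s\bar h_N$ converges uniformly to the continuous function $b\mapsto\mathbb P_b(\bar d=1)$. Hence
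$$\mathbb P(d=1,B\in A)\le\mathbb P(\bar d=1,\bar B\ge\theta).$$
Subtracting this from $\mathbb P(d=1)=\mathbb P(\bar d=1)$ and from $p$ gives the two error inequalities. The last assertion follows since $\mathbb E[\tau]=\mathbb E[\bar\tau]$. $\square$

## 4. Comparison of prior distributions

### 4.1. Dispersion and isoperimetry

For distributions on the line, the *dispersive order* $\eta\le_{\rm disp}\nu$ means that $Q_\nu-Q_\eta$ is non-decreasing. It is preserved under reflection and under weak limits.

We call $\nu$ *regular* if it has a bounded density $f_\nu$ that is continuous and positive on an open interval and zero elsewhere. In that case we put
$$J_\nu=f_\nu\circ Q_\nu=1/Q_\nu'.$$
For regular distributions, $\eta\le_{\rm disp}\nu$ is equivalent to $J_\eta\ge J_\nu$. The distribution $\nu_t$ is regular for every $\nu$.

For $\mu$ on $\mathbb R^n$, we write $\mu\preceq\nu$ if the law $\eta$ of $g(B)$ satisfies $\eta\le_{\rm disp}\nu$ for every 1-Lipschitz $g:\mathbb R^n\to\mathbb R$. This is a known form of the isoperimetric inequality (compare [19, Theorem 3.4]), and we recall why. Let
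$$\mu^+(D)=\liminf_{r\downarrow0}\frac{\mu(\operatorname{dist}(\cdot,D)\le r)-\mu(D)}{r}.$$

**Lemma 4.1.** *Let $\nu$ be regular.*

1. *If the distribution function $F$ of $\eta$ satisfies $F'\ge J_\nu(F)$ almost everywhere on $\{0<F<1\}$, then $\eta\le_{\rm disp}\nu$.*
2. *We have $\mu\preceq\nu$ if and only if*
$$\mu^+(D)\ge J_\nu(\mu(D))\quad\text{for all Borel }D\text{ with }0<\mu(D)<1.\tag{4.1}$$

*Proof.* On $\{0<F<1\}$, the monotone function $Q_\nu\circ F$ has derivative at least $1$ almost everywhere. If $Q_\eta(u)\le x<x'<Q_\eta(v)$, then $u\le F(x)\le F(x')<v$, so $x'-x\le Q_\nu(v)-Q_\nu(u)$. This proves the first claim.

If (4.1) holds and $g$ is 1-Lipschitz, then $F(x)=\mu(g\le x)$ satisfies $F'(x)\ge\mu^+(\{g\le x\})$ wherever it is differentiable, and the first claim applies. Conversely, if $\mu\preceq\nu$, the choice $g=\operatorname{dist}(\cdot,D)$ gives $\mu\big(g\le Q_\nu(v)-Q_\nu(\mu(D))\big)\ge v$ for $\mu(D)<v<1$. Letting $v\downarrow\mu(D)$ gives (4.1). $\square$

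Recall that bounded random variables satisfy $\xi\le_{\rm cx}\bar\xi$ (the convex order) if and only if they have equal means and $\int_q^1Q_\xi\le\int_q^1Q_{\bar\xi}$ for all $q$. The following is the single-crossing argument underlying [16].

**Lemma 4.2.** *Let $\xi\sim\eta$ and $\bar\xi\sim\nu$, where $\eta\le_{\rm disp}\nu$, and let $s>0$ and $y,z\in\mathbb R$. If $\Phi((\xi-y)/\sqrt s)$ and $\Phi((\bar\xi-z)/\sqrt s)$ have the same mean, then the first is smaller than the second in the convex order.*

*Proof.* The second quantile function minus the first has integral zero. It has the sign of the non-decreasing function $Q_\nu-Q_\eta+y-z$, so its integral over each $(q,1)$ is non-negative. $\square$

If neither $D\subseteq\mathbb R^n$ nor its complement is Lebesgue null, then
$$P_s\mathbf 1_D=\Phi(g/\sqrt s)\quad\text{for a 1-Lipschitz function }g.\tag{4.2}$$
Indeed, by the Neyman–Pearson lemma, a set of probability $\Phi(z)$ under $N(y,sI)$ has probability at most $\Phi(z+|y-y'|/\sqrt s)$ under $N(y',sI)$.

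The first part of the next result is a special case of a theorem of Lewis and Thompson [17].

**Proposition 4.3.** *Let $t>0$.*

1. *If $\eta\le_{\rm disp}\nu$, then $\eta_t\le_{\rm disp}\nu_t$.*
2. *If $\mu\preceq\nu$, then $\mu_t\preceq\nu_t$.*

*Proof.* Apply Lemma 4.2 with $s=1/t$, $y=Q_{\eta_t}(q)$ and $z=Q_{\nu_t}(q)$, so that both means equal $1-q$. Since $\varphi\circ\Phi^{-1}$ is concave,
$$J_{\eta_t}(q)=\sqrt t\,\mathbb E\big[\varphi(\sqrt t(\xi-y))\big]\ge\sqrt t\,\mathbb E\big[\varphi(\sqrt t(\bar\xi-z))\big]=J_{\nu_t}(q).$$

For the second claim, let $0<\mu_t(D)<1$. By (4.2), we may write $P_{1/t}\mathbf 1_D=\Phi(-\sqrt t\,g)$ with $g$ 1-Lipschitz. Let $\eta$ be the law of $g(B)$, so that $\mu_t(D)=\eta_t((-\infty,0])$. The Gaussian isoperimetric inequality (see [1]) states that $\gamma^+(D)\ge\sqrt t\,\varphi(\Phi^{-1}(\gamma(D)))$ for $\gamma=N(b,I/t)$. Together with Fatou's lemma and the first claim, it gives
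$$\mu_t^+(D)\ge\sqrt t\,\mathbb E\big[\varphi(\sqrt t\,g(B))\big]=J_{\eta_t}(\mu_t(D))\ge J_{\nu_t}(\mu_t(D)).$$
Now apply Lemma 4.1. $\square$

### 4.2. Comparison of the Bayes risks

**Theorem 4.4.** *Let $\mu(A)=\nu([\theta,\infty))$, and assume one of the following:*

1. *$\mu\preceq\nu$, and $A\subseteq\mathbb R^n$ is a Borel set;*
2. *$n=1$, $\mu\le_{\rm disp}\nu$, and $A$ is a right half-line.*

*Then the conclusions of Proposition 3.2 hold. In particular, $V_c(\mu,A)\ge V_c(\nu,[\theta,\infty))$ for all $c>0$.*

*Proof.* Let $\mathcal K_t$ consist of all $[0,1]$-valued Borel functions in the first case, and of the non-decreasing ones in the second. The normal location family has monotone likelihood ratios, so posterior expectations of non-decreasing functions are non-decreasing in the observation. Thus (K1) holds in both cases.

To prove (K2), let $h\prec_t\bar h$. The function $P_s\bar h$ is non-decreasing, and the equality of means is preserved. Fix $a\in\mathcal K_{t'}$, with the corresponding indicator $\bar a$ at time $t'$, and define $k\in\mathcal K_t$ by $k(Y_t)=\mathbb E[a(Y_{t'})\mid Y_t]$.

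Let $\mathbf 1_D\in\mathcal K_t$, and let $\bar D$ be the right half-line with $\nu_t(\bar D)=\mu_t(D)$. We claim that
$$P_s\mathbf 1_D(Y_{t'})\le_{\rm cx}P_s\mathbf 1_{\bar D}(\bar Y_{t'}).$$
The means agree, and we may assume that they lie in $(0,1)$. Take $g$ from (4.2); in the second case, $g$ is a translation. By Proposition 4.3, the law of $g(Y_{t'})$ is below $\nu_{t'}$ in the dispersive order, so the claim follows from Lemma 4.2.

Among $[0,1]$-valued weights of a given mean, the weighted expectation of a random variable is largest when the weight sits on its upper tail. Therefore
$$\int_Dk\,\mathrm d\mu_t=\int a\,P_s\mathbf 1_D\,\mathrm d\mu_{t'}\le\int\bar a\,P_s\mathbf 1_{\bar D}\,\mathrm d\nu_{t'}.\tag{4.3}$$

Let $k^*$ be a non-decreasing function whose law under $\nu_t$ is the law of $k$ under $\mu_t$. Since $\mu_t$ has no atoms, for every right half-line $\bar D$ we can choose $D$ above so that $\int_Dk\,\mathrm d\mu_t=\int_{\bar D}k^*\,\mathrm d\nu_t$. It follows that
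$$\int a\,P_sh\,\mathrm d\mu_{t'}=\int kh\,\mathrm d\mu_t\le\int k^*\bar h\,\mathrm d\nu_t\le\int\bar a\,P_s\bar h\,\mathrm d\nu_{t'}.$$
For the first inequality, apply $h\prec_t\bar h$ to $\mathbf 1_{\{k>\lambda\}}\in\mathcal K_t$ and integrate over $\lambda\in(0,1)$. For the second, apply (4.3) with $\bar D=\{\bar h>\lambda\}$ and integrate again. This proves (K2). $\square$

**Remark.** The second case does not follow from a pointwise comparison of the volatilities $\sigma(t,\pi)$ of [11]. The uniform distributions on $\{-M,-1,1\}$ increase with $M>1$ in the dispersive order. For the hypothesis $B\ge0$, however, a direct calculation gives
$$\frac{\sigma(0,\pi)}{\pi(1-\pi)}-2\sim(M-1)(1-\pi)^{(M-1)/2}\qquad\text{as }\pi\to1.$$
Near $\pi=1$, the more dispersed prior thus has the smaller volatility.

## 5. Log-concave prior distributions

In this section $n=1$. A distribution $\nu$ with a log-concave density is regular, and $J_\nu$ is concave because $J_\nu'=(\log f_\nu)'\circ Q_\nu$. The distributions $\nu_t$ are then log-concave as well.

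The relation $\mu\preceq\mu$ forces $\mu$ to be symmetric, as the choice $g(b)=-b$ shows. Asymmetric priors therefore require a different choice of the classes $\mathcal K_t$.

### 5.1. Directed hypotheses

We call $a:\mathbb R\to[0,1]$ *directed* with respect to $\mu$ if
$$\int_{(-\infty,y]}a\,\mathrm d\mu\le\mu((-\infty,y])\int a\,\mathrm d\mu\qquad\text{for all }y.$$
For $a=\mathbf 1_A$, this says that $B$ is stochastically larger given $B\in A$ than given $B\notin A$. We first prove an isoperimetric inequality for such sets. Below, $|\cdot|$ denotes Lebesgue measure.

**Lemma 5.1.** *Let $J:(0,1)\to[0,\infty)$ be concave, and let $0\le u<v\le1$.*

1. *We have $J(u+q(v-u))\ge(v-u)J(q)$ for all $q\in(0,1)$.*
2. *Let $p\in(0,1)$, and let $S\subseteq(u,v)$ be a finite union of non-degenerate intervals with disjoint closures and left endpoints $q_i$. If $|S|=p(v-u)$ and $|S\cap(u,q)|\le p(q-u)$ for all $q\in(u,v)$, then*
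$$\sum_iJ(q_i)\ge(v-u)J(1-p).$$

*Proof.* Extend $J$ continuously to $[0,1]$. The first claim follows from concavity, since
$$u+q(v-u)=(v-u)\cdot q+u\cdot1+(1-v)\cdot0.$$

Put $m=u+(1-p)(v-u)$. By the first claim, it suffices to show that $\sum_iJ(q_i)\ge J(m)$. The first left endpoint is at most $m$, because $|S|=v-m$. Moreover, $|S\cap(q,v)|\ge p(v-q)$ for all $q$, so the last interval ends at $v$ and its left endpoint is at least $m$.

If $m$ is a left endpoint, we are done. Otherwise there are consecutive left endpoints $q'<m<q''$, with a right endpoint $z$ between them. The assumptions give
$$z-q'\le p(z-u),\qquad v-q''\ge|S\cap(z,v)|\ge p(v-z).$$
By concavity,
$$J(q')+J(q'')\ge\Big(\frac{q'-u}{m-u}+\frac{v-q''}{v-m}\Big)J(m)\ge\Big(\frac{z-u}{v-u}+\frac{v-z}{v-u}\Big)J(m)=J(m).\qquad\square$$

**Proposition 5.2.** *Let $\nu$ have a log-concave density, and let $\mu\le_{\rm disp}\nu$. If $\mathbf 1_A$ is directed with respect to $\mu$ and $0<\mu(A)<1$, then $V_c(\mu,A)\ge V_c^+(\nu,\mu(A))$ for all $c>0$.*

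*Proof.* We apply Proposition 3.2, taking for $\mathcal K_t$ the functions that are directed with respect to $\mu_t$. The function $\Phi(\sqrt t(y-\cdot))$ is a mixture of indicators of left half-lines. Hence
$$\int_{-\infty}^y\pi_t\,\mathrm d\mu_t=\mathbb E\big[\mathbf 1_A(B)\Phi(\sqrt t(y-B))\big]\le\mu(A)\,\mu_t((-\infty,y]),$$
which is (K1). For (K2), fix $t<t'$ and $s=1/t-1/t'$.

*Step 1: quantile coordinates.* For $r\in[0,s]$, let $\rho(r,\cdot)$ and $Q(r,\cdot)$ be the density and the quantile function of $\mu*N(0,1/t-r)$. Put $w(r,y)=P_rh(y)$ and
$$J(r,q)=\rho(r,Q(r,q)),\qquad H(r,q)=w(r,Q(r,q)),\qquad K(r,q)=\int_q^1H(r,z)\,\mathrm dz.$$
For $r>0$ we have $w_r=\frac12w_{yy}$, $\rho_r=-\frac12\rho_{yy}$ and $Q_r=\rho_y/(2\rho)$. Differentiating $K=\int_Q^\infty w\rho\,\mathrm dy$ gives $K_r=-\frac12w_y\rho$, while $K_{qq}=-w_y/\rho$. Thus
$$K_r=\tfrac12J^2K_{qq}\qquad(0<r\le s,\ 0<q<1).\tag{5.1}$$
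The values $K(r,0)$ and $K(r,1)$ do not depend on $r$. The same statements hold for the barred functions built from $\nu$ and $\bar h$. Moreover, $\bar J(r,\cdot)$ is concave, and $J\ge\bar J$ by Proposition 4.3.

Let $\mathcal G$ be the set of Lipschitz functions on $[0,1]$ satisfying
$$G(0)=0,\qquad 0\le G'\le1,\qquad G(q)\le qG(1).$$
It is compact in the uniform norm. The directed functions $a$ correspond to its elements through $G'(q)=a(Q(r,q))$. Define
$$\Psi(r,G)=\int_0^1H(r,q)G'(q)\,\mathrm dq-\bar K(r,1-G(1)).$$
It suffices to prove, for every $h$ and every non-decreasing $\bar h$ with values in $[0,1]$, that
$$\sup_{G\in\mathcal G}\Psi(s,G)\le\sup_{G\in\mathcal G}\Psi(0,G).\tag{5.2}$$

Both sides are 1-Lipschitz in $h\in L^1(\mu_t)$, so we may assume that $h$ is a non-constant step function with finitely many jumps. Then $r\mapsto H(r,\cdot)$ and $r\mapsto\bar H(r,\cdot)$ are continuous in $L^1(0,1)$. Since uniform convergence in $\mathcal G$ implies weak-star convergence of the derivatives, $\Psi$ is continuous. Furthermore, for $r>0$ the function $w_y$ is a Gaussian factor times a non-trivial finite sum of exponentials. Hence $H_q(r,\cdot)$ has finitely many zeros.

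Suppose that (5.2) fails. For small $\epsilon>0$, the function $\Psi(r,G)-\epsilon r$ then attains its maximum over $[0,s]\times\mathcal G$ at a point $(r,G)$ with $r>0$. Write $p=G(1)$. We have $0<p<1$, since otherwise $\Psi(\cdot,G)$ would be constant. From now on, the argument $r$ is suppressed.

*Step 2: the shape of the maximiser.* The zeros of $H_q$ divide $[0,1]$ into finitely many intervals $[z_0,z_1]$, on each of which $H$ is strictly monotone. On one such interval, replace $G$ by
$$\tilde G(q)=\begin{cases}\max\{G(z_0),\,G(z_1)-z_1+q\}&\text{if }H\text{ increases},\\ \min\{G(z_0)+q-z_0,\,pq,\,G(z_1)\}&\text{if }H\text{ decreases}.\end{cases}$$
The values at $z_0$ and $z_1$ are unchanged, and the new function belongs to $\mathcal G$. We have $\tilde G\le G$ in the first case and $\tilde G\ge G$ in the second. Integration by parts shows that $\Psi$ changes by $\int_{z_0}^{z_1}(G-\tilde G)\,\mathrm dH$, which is positive unless $\tilde G=G$. By maximality, $G=\tilde G$.

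Consequently, $G'$ is a step function with values in $\{0,p,1\}$, and it takes the value $p$ only on the contact set $C=\{q:G(q)=pq\}$. Let $\kappa_i$ be its jumps, located at $q_i\in(0,1)$. The function $G$ is convex where $H$ increases and concave where $H$ decreases, and $H_q=0$ at the dividing points. Since $K_{qq}=-H_q$, we obtain
$$\kappa_iK_{qq}(q_i)\le0\qquad\text{for all }i.\tag{5.3}$$

*Step 3: a second-order condition.* The set $[0,1]\setminus C$ consists of finitely many open intervals $I$. On each of them, $G'$ is the indicator of a set as in Lemma 5.1(2). It equals $0$ near the left end of $I$ and $1$ near the right end.

Let $U$ index the upward jumps inside these intervals, so that $\kappa_i=1$ for $i\in U$. Lemma 5.1, applied to $\bar J\le J$, allows us to choose numbers $\xi_i$, $i\in U$, with
$$0\le\xi_i\le\frac{J(q_i)}{\bar J(1-p)},\qquad \sum_{i\in U:\,q_i\in I}\xi_i=|I|\quad\text{for each }I.\tag{5.4}$$

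For small $|\delta|$, define $G_\delta$ by moving each jump $q_i$, $i\in U$, to $q_i-\delta\xi_i$, and by changing the slope on $C$ to $p+\delta$. By (5.4), $G_\delta(q)=(p+\delta)q$ on $C$, and in particular $G_\delta(1)=p+\delta$. The inequality $G_\delta(q)\le(p+\delta)q$ holds near the ends of each $I$, where the slopes remain $0$ and $1$. It holds on the rest of $I$ because it is strict there for $\delta=0$. Thus $G_\delta\in\mathcal G$.

Up to an affine function of $\delta$, the value $\Psi(r,G_\delta)$ equals
$$\sum_{i\in U}K(q_i-\delta\xi_i)-\bar K(1-p-\delta).$$
Maximality at $\delta=0$ gives
$$\sum_{i\in U}\xi_i^2K_{qq}(q_i)\le\bar K_{qq}(1-p).\tag{5.5}$$

*Step 4: the contradiction.* Since $r>0$, maximality also gives $\partial_r\Psi(r,G)\ge\epsilon$. Now $\int_0^1HG'\,\mathrm dq=G'(0+)K(0)+\sum_i\kappa_iK(q_i)$. Using (5.1), then (5.3) and (5.5), we find that
$$\begin{aligned}2\epsilon&\le\sum_i\kappa_iJ(q_i)^2K_{qq}(q_i)-\bar J(1-p)^2\bar K_{qq}(1-p)\\&\le\sum_{i\in U}\big(J(q_i)^2-\bar J(1-p)^2\xi_i^2\big)K_{qq}(q_i).\end{aligned}$$
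The last sum is non-positive by (5.3) and (5.4). This contradiction proves (5.2), and hence (K2). $\square$

### 5.2. General hypotheses

**Theorem 5.3.** *Let $\mu$ have a log-concave density on $\mathbb R$, and let $A$ be a Borel set with $\mu(A)=p\in(0,1)$. Put*
$$\Gamma(b)=p\,\mu((-\infty,b])-\mu(A\cap(-\infty,b]),\qquad \alpha=\mu(\Gamma>0).$$
*Then, for every $c>0$,*
$$V_c(\mu,A)\ge\alpha V_c^+(\mu,p)+(1-\alpha)V_c^-(\mu,p).$$
*In particular, the minimum of $V_c(\mu,A)$ over all Borel sets of probability $p$ is attained by a half-line.*

*Proof.* The function $\Gamma\circ Q_\mu$ is Lipschitz and tends to zero at $0$ and $1$. Its derivative equals $p-\mathbf 1_A\circ Q_\mu\ne0$ almost everywhere. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so $\mu(\Gamma=0)=0$. Consequently
$$\mu=\sum_I\mu(I)\,\mu^I,$$
where $I$ runs over the components of $\{\Gamma\ne0\}$ and $\mu^I=\mu(\cdot\mid I)$.

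Since $\Gamma$ vanishes at both ends of $I$, we have $\mu^I(A)=p$. If $I$ corresponds to the quantile interval $(u,v)$, then Lemma 5.1(1) gives
$$J_{\mu^I}(q)=\frac{J_\mu(u+q(v-u))}{v-u}\ge J_\mu(q),$$
so $\mu^I\le_{\rm disp}\mu$.

If $\Gamma>0$ on $I$, then $\mathbf 1_A$ is directed with respect to $\mu^I$, and Proposition 5.2 yields $V_c(\mu^I,A)\ge V_c^+(\mu,p)$. If $\Gamma<0$ on $I$, the same argument after reflecting the line yields $V_c(\mu^I,A)\ge V_c^-(\mu,p)$. The theorem now follows from (2.1). $\square$

**Example (A two-sided hypothesis).** Let $A$ be an interval with prior mass $q_1$ to its left and $q_2$ to its right. Then $\alpha=q_1/(q_1+q_2)$.

**Remark.** Proposition 3.2 preserves the law of $(\tau,d)$ and controls the two errors separately. Theorems 4.4 and 5.3 therefore also hold with a finite horizon, and with different penalties for the two types of error.

## 6. Small-cost asymptotics and converse results

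### 6.1. The Bayes risk for small costs

For one-sided hypotheses, the order $\sqrt c$ of the risk and its connection with a flat prior are classical; see [5] and [15]. We prove the version needed here. Let $\lambda_L$ be Lebesgue measure on $[-L,L]$, and put
$$\Lambda=\sup_{L>0}V_1(\lambda_L,[0,\infty)).$$

**Lemma 6.1.** *We have $0<\Lambda<\infty$. For every $\delta>0$ there is a test of $B\ge0$, with a bounded stopping time, whose risk function $R(b)=\mathbb P_b(\text{error})+\mathbb E_b[\tau]$ satisfies $\int_{\mathbb R}R(b)\,\mathrm db\le\Lambda+\delta$.*

*Proof.* Truncating a test at time $T$ increases its error probability by at most $\mathbb E_b[\tau]/T$. Taking $T=1$ shows that $V_1(\lambda_1,[0,\infty))$ is at least the smallest integrated error attainable at time $1$. Thus $\Lambda>0$.

Consider a screening stage with looks at the times $t_j=2^{-j}$, $j\ge m$. It stops at the earliest look with $|X_{t_j}|\ge t_j^{1/3}$ and decides according to the sign of $X_{t_j}$. Almost surely, only finitely many looks qualify. If none does, the stage ends inconclusively at $t_m$.

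The function $w_j(b)=\mathbb P_b(|X_{t_j}|<t_j^{1/3})$ has integral $2t_j^{-2/3}$, and the mean duration of the stage is at most $\sum_{j\ge m}t_jw_{j+1}(b)$. Hence its duration and its wrong decisions contribute at most
$$\epsilon_m=\sum_{j\ge m}\Big(4t_j^{1/3}+2t_j^{-1}\mathbb E\big[(W_{t_j}-t_j^{1/3})^+\big]\Big)$$
to the integrated risk, and $\epsilon_m\to0$. The stage is inconclusive with probability at most $w_m(b)$. Deciding arbitrarily in that case gives $\Lambda\le\epsilon_0+2<\infty$.

By truncation, for any $L$ and $T$ there is a test bounded by $T$ whose risk under $\lambda_L$ is at most $(\Lambda+1/T)(1+1/T)$. After an inconclusive screening, apply this test to the subsequent increments of $X$. The combined test satisfies
$$\int_{\mathbb R}R\,\mathrm db\le\epsilon_m+(\Lambda+1/T)(1+1/T)+(1+T)\int_{|b|>L}w_m\,\mathrm db.$$
Choose $m$ and $T$ large, and then $L$ large. $\square$

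**Proposition 6.2.**

1. *Let $\mu$ have a bounded upper semicontinuous density $f$ on $\mathbb R^n$. If $\partial A$ is contained in a finite union of compact $(n-1)$-dimensional polytopes $S_i$ (points if $n=1$), then*
$$\limsup_{c\downarrow0}\frac{V_c(\mu,A)}{\sqrt c}\le\Lambda\sum_i\int_{S_i}f\,\mathrm d\mathcal H^{n-1}.$$
2. *If $\nu$ is regular and $0<p<1$, then $V_c^+(\nu,p)/\sqrt c\to\Lambda J_\nu(1-p)$ as $c\downarrow0$.*

*Proof.* The process $\sqrt c\,X_{t/c}$ is a Brownian motion with drift $B/\sqrt c$. The test of Lemma 6.1 therefore rescales to a test with risk function $R(b/\sqrt c)$ for the cost $c$, and its total observation cost is bounded uniformly in $c$.

Let $\ell_i$ be the signed distance to the hyperplane containing $S_i$, and fix $\epsilon>0$. Observe until $t_0=c^{-1/4}$, and let $O$ be the open ball of radius $\epsilon$ about $Y_{t_0}$. Then
$$ct_0+\mathbb P(B\notin O)=o(\sqrt c).$$
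For each $S_i$ that meets $O$, test the sign of $\ell_i(B)$ by applying the rescaled test to the increments after $t_0$. Run these tests simultaneously until all have ended.

Almost surely, $B$ lies on none of the hyperplanes. If $B\in O$ and all the answers are correct, they identify a convex subset of $O$ that contains $B$ and misses $\partial A$. They therefore determine whether $B\in A$. Bounding the errors and durations by their sums, we get
$$V_c(\mu,A)\le o(\sqrt c)+\sum_i\int_{\{\operatorname{dist}(b,S_i)\le2\epsilon\}}R\big(\ell_i(b)/\sqrt c\big)f(b)\,\mathrm db.$$
Rescale the normal coordinate by $\sqrt c$. The reverse Fatou lemma and upper semicontinuity give
$$\limsup_{c\downarrow0}\frac{V_c(\mu,A)}{\sqrt c}\le(\Lambda+\delta)\sum_i\int_{\{\ell_i=0,\ \operatorname{dist}(\cdot,S_i)\le2\epsilon\}}f\,\mathrm d\mathcal H^{n-1}.$$
Letting $\epsilon,\delta\to0$ proves the first claim.

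A regular density has a bounded upper semicontinuous version, so the first claim gives the upper bound in the second. For the lower bound, put $\theta=Q_\nu(1-p)$. By (2.1), translation and scaling,
$$V_c^+(\nu,p)\ge\sqrt c\;V_1(\lambda_L,[0,\infty))\inf_{|b-\theta|\le L\sqrt c}f_\nu(b).$$
Let $c\to0$ and then $L\to\infty$. $\square$

### 6.2. Necessity of the conditions

**Theorem 6.3.** *Let $\mu$ have a bounded upper semicontinuous density $f$ on $\mathbb R^n$, and let $\nu$ be regular. Then the isoperimetric inequality (4.1) holds if and only if*
$$V_c(\mu,A)\ge V_c^+(\nu,\mu(A))\qquad\text{for all Borel }A\text{ and all }c>0.\tag{6.1}$$

*Proof.* Lemma 4.1 and Theorem 4.4 show that (4.1) implies (6.1).

Conversely, assume (6.1). Let $g$ be a compactly supported 1-Lipschitz function that is piecewise affine on finitely many simplices, and put $F(x)=\mu(g\le x)$. For all but finitely many $x$, the level set $\{g=x\}$ is a finite union of compact $(n-1)$-dimensional polytopes with $\mathcal H^{n-1}$-null overlaps. If also $0<F(x)<1$, then (6.1) for $A=\{g>x\}$ and Proposition 6.2 give
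$$\int_{\{g=x\}}f\,\mathrm d\mathcal H^{n-1}\ge J_\nu(F(x)).$$
By the coarea formula and $|\nabla g|\le1$, the left side is at most $F'(x)$ for almost every $x$. Lemma 4.1(1) shows that the law of $g(B)$ is below $\nu$ in the dispersive order.

Every 1-Lipschitz function is a pointwise limit of such functions $g$. Hence $\mu\preceq\nu$, which is equivalent to (4.1). $\square$

**Corollary 6.4.** *Let $\mu$ and $\nu$ be regular distributions on the line.*

1. *We have $V_c^+(\mu,p)\ge V_c^+(\nu,p)$ for all $p$ and $c$ if and only if $\mu\le_{\rm disp}\nu$.*
2. *The right half-line minimises $V_c(\mu,A)$ among sets of probability $p$, for all $p$ and $c$, if and only if*
$$J_\mu(q)=J_\mu(1-q)\quad\text{and}\quad J_\mu(q+q')\le J_\mu(q)+J_\mu(q')$$
*whenever $q,q'>0$ and $q+q'<1$.*

*Proof.* The first claim follows from Theorem 4.4(2) and Proposition 6.2(2). The second is Theorem 6.3 with $\nu=\mu$, combined with the theorem of Bobkov and Houdré [7] that (4.1) holds with $\nu=\mu$ exactly when $J_\mu$ is symmetric and subadditive. $\square$

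**Example (The Cauchy distribution).** For the standard Cauchy prior, $J_\mu(q)=\sin^2(\pi q)/\pi$. Let $A=\{|b|>a\}$ have probability $p<1/2$. By Proposition 6.2,
$$\limsup_{c\downarrow0}\frac{V_c(\mu,A)}{V_c^\pm(\mu,p)}\le\frac{2J_\mu(p/2)}{J_\mu(p)}=\frac1{2\cos^2(\pi p/2)}<1.$$
For small costs, this two-sided hypothesis is strictly easier than both one-sided ones.

**Example (The Laplace distribution).** If $\nu$ has density $\frac\beta2e^{-\beta|b|}$, then $J_\nu(q)=\beta\min\{q,1-q\}$. For $\mu$ as in Theorem 6.3, the bound (6.1) thus holds exactly when the Cheeger constant of $\mu$ is at least $\beta$.

## 7. The normal prior distribution

Suppose that $\mu$ has a density $e^{-U}$ on $\mathbb R^n$ such that $U(b)-|b|^2/(2\gamma^2)$ is convex. Bakry and Ledoux [1] proved that
$$\mu^+(D)\ge\gamma^{-1}\varphi\big(\Phi^{-1}(\mu(D))\big),$$
which is (4.1) for $\nu=N(0,\gamma^2)$. Theorem 4.4 therefore gives the dimension-free bound
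$$V_c(\mu,A)\ge V_c^+\big(N(0,\gamma^2),\mu(A)\big).\tag{7.1}$$
The right side is the value of the stopping problem in [11] with volatility
$$\sigma(t,\pi)=\frac{\gamma\,\varphi(\Phi^{-1}(\pi))}{\sqrt{1+t\gamma^2}},$$
for which the kernel of the boundary equation is explicit.

**Corollary 7.1.** *Let $\mu=N(m,\Sigma)$ with $\Sigma$ positive definite, and let $e$ be a unit eigenvector for the largest eigenvalue of $\Sigma$. For every $c>0$ and $p\in(0,1)$, the half-space $\{b:\langle b,e\rangle\ge\theta\}$ of probability $p$ minimises $V_c(\mu,A)$ over all Borel sets of probability $p$.*

*Proof.* The bound (7.1) holds with $\gamma^2$ equal to the largest eigenvalue. For the half-space, using only the process $\langle X_t,e\rangle$ gives a one-sided problem with a normal prior of variance $\gamma^2$, so the bound is attained. $\square$

**Remark.** Take $\mu=N(0,I)$ and $\nu=N(0,1)$, and apply Theorem 4.4 to the test $\tau=t$, $d=\mathbf 1_D(Y_t)$. The conclusion is that, for prescribed marginal probabilities, $\mathbb P(B\in A,\,Y_t\in D)$ is largest for parallel half-spaces. Borell's inequality [8] is thus the case of a normal prior and a single look.
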